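\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{Preconditioning Directed Laplacians in Any Elimination Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that for the Laplacian $L$ of any strongly connected Eulerian digraph there is an \emph{undirected} Laplacian $F$ such that $F^{-1/2}LF^{-1/2}$ has condition number $O(\log n)$ on the complement of the constants.
Together with a sampling game in which an adversary picks the pivots, this gives every nonsingular M-matrix, in every order, a pair of triangular preconditioners with $O(n\log^3 n)$ nonzeros that bring its condition number down to $O(\log n)$.
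For Eulerian graphs with polynomially bounded integer weights and an oblivious order, we compute preconditioners of the same quality and of size $n\log^{O(1)}n$ online, in nearly linear time.
In contrast, an LU factorization that spectrally approximates $L$ in a given order can need $\Omega(n^2)$ nonzeros.
\end{abstract}

\section{Introduction}

This paper is about sparsifying Gaussian elimination on a directed graph when someone else chooses the pivots.
Given a Laplacian $L$ on $n$ vertices and an order, we want a sparse lower triangular $A$ and a sparse upper triangular $B$ for which $A^{-1}LB^{-1}$ is well conditioned.

Pachocki \cite{Pac16} proved that repeated resampling of rows is as accurate as sampling once, even if an adversary schedules the coin flips, and he pointed to Laplacian solvers as a further use of this principle (see also \cite{KPPS17}).
In a solver, the schedule is the elimination order.
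The published analyses we know of keep control of it: the order is random in \cite{KS16,BKZ26}, and it is built from diagonally dominant blocks in \cite{KLPSS16} and, for directed graphs, in \cite{CKK18,PS22}.
Implementations use other orders \cite{CLB21,GKS23}, and the classical incomplete LU factorization of M-matrices \cite{MV77} takes the order as given.

For directed graphs there is a real obstacle.
In some orders, every LU factorization that approximates $L$ in the sense of \cite{CKP17} is dense (Theorem~\ref{thm:dense}).
Our main contribution is to get around it by removing the directions altogether.

\begin{itemize}
\item Every strongly connected Eulerian graph, with arbitrary weights, has an undirected \emph{twin} $F$ on the same vertices that preconditions it to condition number $O(\log n)$ (Theorem~\ref{thm:twin}).
Simply forgetting the directions gives $\Theta(n)$ on a directed cycle.
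No constant bound is possible (Theorem~\ref{thm:noconst}).
\item Against an adaptive adversary who picks the pivots, triangular factors with $O(n\log^3n)$ nonzeros achieve condition number $O(\log n)$ (Theorem~\ref{thm:game}).
This extends to all nonsingular M-matrices.
If we may pick the order ourselves, $O(n)$ nonzeros suffice (Corollary~\ref{cor:free}).
\item If the weights are polynomially bounded integers and the order does not depend on our coins, a resparsification scheme finds factors of nearly linear size online, in nearly linear time (Theorem~\ref{thm:online}).
Its polylogarithmic factors are large.
\end{itemize}

The preconditioned matrix is well conditioned but need not be close to the identity.
That is enough for conjugate gradients on the normal equations.

The closest earlier work is \cite{CKK18}, which computes sparse LU factorizations in an order of its own choosing.
It measures error in a sum $F$ of symmetrized Schur complements, and proves a polylogarithmic lower bound on singular values relative to $F$; see also \cite{AKM20,PS22}.
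Our lower bound on the singular values adapts that idea.
We add a matching upper bound, so that $F$ itself becomes the preconditioner, and we obtain a single logarithm for all weights.
Theorem~\ref{thm:twin} is also a graph counterpart of Kato's comparison between the fractional powers of an accretive operator and those of its adjoint \cite{Kat61}.
It leaves an undirected problem in a prescribed order, which we solve in full using the martingale method of \cite{Pac16,KS16}.

\section{Preliminaries}

A digraph with weights $w_{uv}\ge0$ has Laplacian $(Lx)_u=\sum_v w_{uv}(x_u-x_v)$.
It is \emph{Eulerian} if every vertex has equal in-weight and out-weight.
All our graphs are strongly connected.
Put $b_{uv}=e_u-e_v$ and $\Sym A=(A+A^\top)/2$.
For Eulerian $L$, the matrix $\Sym L=\frac12\sum_{u,v}w_{uv}b_{uv}b_{uv}^\top$ is an undirected Laplacian.
Inverses and singular values of Laplacians are taken on $\one^\perp$.
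We write $S(x)=\|x\|_S^2=x^\top Sx$.
The notation $\Ot$ hides powers of $\log n$, and \emph{whp} means with probability $1-n^{-c}$ for any fixed $c$.

If $\Sym A\succ0$, then Cauchy--Schwarz gives
\begin{equation}\label{eq:acc}
\|A^{-1}b\|_{\Sym A}^2=b^\top A^{-1}b\le b^\top(\Sym A)^{-1}b.
\end{equation}

We use two concentration bounds of Tropp \cite{Tro11,Tro12}, including their scalar cases.

\begin{theorem}[Matrix Chernoff]
Let $X_k$ be independent $n\times n$ matrices with $0\preceq X_k\preceq RI$ and $\|\sum\E X_k\|\le\mu$.
Then $\Pr[\|\sum X_k\|\ge t]\le n(e\mu/t)^{t/R}$ for $t\ge\mu$.
\end{theorem}

\begin{theorem}[Matrix Freedman]
Let $X_k$ be $n\times n$ martingale differences, not necessarily symmetric.
Suppose that almost surely $\|X_k\|\le R$, and that $\sum\E_{k-1}X_kX_k^\top$ and $\sum\E_{k-1}X_k^\top X_k$ have norm at most $\sigma^2$.
Then some partial sum has norm at least $t$ with probability at most $2n\exp\bigl(-\frac{t^2/2}{\sigma^2+Rt/3}\bigr)$.
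\end{theorem}

\section{The Undirected Twin}\label{sec:twin}

An undirected Laplacian $F$ is a \emph{$K$-twin} of $L$ if $F^{-1/2}LF^{-1/2}$ has condition number at most $K$.

\begin{theorem}\label{thm:twin}
Every strongly connected Eulerian Laplacian on $n$ vertices has an $O(\log n)$-twin.
\end{theorem}

For $\lambda>0$ the matrix $P_\lambda=\lambda(\lambda I+L)^{-1}$ is doubly stochastic.
Hence $L_\lambda=\lambda(I-P_\lambda)=P_\lambda L$ is an Eulerian Laplacian, whose weights $w^\lambda_{uv}$ have row and column sums at most $\lambda$.
On $\one^\perp$,
\begin{equation}\label{eq:inv}
L_\lambda^{-1}=L^{-1}+\lambda^{-1}I,\qquad\text{and so}\qquad L_{2\lambda}-L_\lambda=\frac{L_{2\lambda}L_\lambda}{2\lambda}.
\end{equation}
Let $S_\lambda=\Sym L_\lambda$.
With $b=L_\lambda x$ we have $\|b\|^2/\lambda\le b^\top L_\lambda^{-1}b=S_\lambda(x)\le\|x\|\|b\|$, and likewise for $L_\lambda^\top$.
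Therefore
\begin{equation}\label{eq:S}
\|L_\lambda x\|^2,\ \|L_\lambda^\top x\|^2\le\lambda S_\lambda(x),\qquad S_\lambda\preceq\lambda I.
\end{equation}

\begin{lemma}\label{lem:block}
For all $\lambda,\mu>0$ we have $\|S_\lambda^{1/2}L^{-1}S_\mu^{1/2}\|\le2$.
\end{lemma}
\begin{proof}
Replacing $L$ by $L^\top$ if necessary, assume $\mu\le\lambda$.
Let $b=S_\mu^{1/2}z$ with $\|z\|\le1$.
By \eqref{eq:acc} and \eqref{eq:inv},
\[
\|b\|^2/\lambda\le b^\top L_\lambda^{-1}b\le b^\top L_\mu^{-1}b\le1 .
\]
Thus $\|L^{-1}b\|_{S_\lambda}\le\|L_\lambda^{-1}b\|_{S_\lambda}+\|b\|_{S_\lambda}/\lambda\le2$.
\end{proof}

To make distant scales nearly independent, we damp the light edges.
Define
\[
F_\lambda=\frac12\sum_{u\ne v}w^\lambda_{uv}\min\Bigl(1,\frac{nw^\lambda_{uv}}{\lambda}\Bigr)b_{uv}b_{uv}^\top\ \preceq\ S_\lambda .
\]
This matrix does not change when $L$ is transposed.

\begin{lemma}\label{lem:damp}
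For all $x$ we have $\|L_\lambda x\|^2/(4\lambda)\le F_\lambda(x)\le n^4\|Lx\|^2/\lambda$.
\end{lemma}
\begin{proof}
Write $w=w^\lambda$.
The first inequality is Cauchy--Schwarz in each coordinate of $L_\lambda x$, using $\sum_v\max(w_{uv},\lambda/n)\le2\lambda$.

For the second, fix a real $\theta$ and let $A=\{u:x_u>\theta\}$.
As the graph is Eulerian, $\sum_{u,v}w_{uv}\bigl((x_u-\theta)_+-(x_v-\theta)_+\bigr)=0$.
Subtracting this identity gives
\[
\sum_{u\in A}(L_\lambda x)_u=\sum_{(u,v)\text{ enters or leaves }A}w_{uv}|x_v-\theta|.
\]
For a given arc $(u,v)$, let $\theta$ tend to $x_u$ from the side of $x_v$.
We get $w_{uv}|x_u-x_v|\le\|L_\lambda x\|_1\le\sqrt n\,\|Lx\|$.
Now use $F_\lambda(x)\le\frac n\lambda\sum_{u,v}w_{uv}^2(x_u-x_v)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:twin}]
Let $F=\sum F_\lambda$, summed over all integer powers of two.
The sum converges by \eqref{eq:S} and Lemma~\ref{lem:damp}.
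Since $L_\lambda$ tends to $0$ as $\lambda\to0$ and to $L$ as $\lambda\to\infty$, we can telescope \eqref{eq:inv}.
Lemma~\ref{lem:damp}, for $L$ and for $L^\top$, then gives
\[
|y^\top Lx|\le\sum_\lambda\frac{\|L_{2\lambda}^\top y\|\,\|L_\lambda x\|}{2\lambda}
\le3\sum_\lambda\|y\|_{F_{2\lambda}}\|x\|_{F_\lambda}\le3\|y\|_F\|x\|_F .
\]
So $F\succ0$ on $\one^\perp$, and $\|F^{-1/2}LF^{-1/2}\|\le3$.

The inverse $F^{1/2}L^{-1}F^{1/2}$ has the same norm as the block matrix with blocks $F_\lambda^{1/2}L^{-1}F_\mu^{1/2}$.
Each block has norm at most $2$ by Lemma~\ref{lem:block}.
It also has norm at most $n^2\sqrt{\mu/\lambda}$, by Lemma~\ref{lem:damp} and $F_\mu\preceq\mu I$, and at most $n^2\sqrt{\lambda/\mu}$, by transposition.
The block norms in any row or column therefore sum to at most $\sum_{j\in\mathbb Z}\min(2,n^22^{-|j|/2})=O(\log n)$.
This bounds the norm of the block matrix.
\end{proof}

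Let $L^\circ$ and $F^\circ$ denote $L$ and $F$ without the row and column of the last vertex.

\begin{lemma}\label{lem:reduce}
If $F$ is a $K$-twin of $L$ and $R$ is a square matrix with $c^{-1}F^\circ\preceq R^\top R\preceq cF^\circ$, then $R^{-\top}L^\circ R^{-1}$ has condition number at most $c^2K$.
\end{lemma}
\begin{proof}
Both $F^{-1/2}LF^{-1/2}$ and $(F^\circ)^{-1/2}L^\circ(F^\circ)^{-1/2}$ represent the form $y^\top Lx$ in an $F$-orthonormal basis of $\mathbb R^n/\langle\one\rangle$.
So they have the same singular values.
The matrix $(F^\circ)^{1/2}R^{-1}$ has condition number at most $c$.
\end{proof}

\begin{corollary}\label{cor:free}
Every strongly connected Eulerian graph has an order and an upper triangular $R$ with $O(n)$ nonzeros such that $R^{-\top}L^\circ R^{-1}$ has condition number $O(\log n)$.
If the graph has $m$ arcs and $R$ is given, a system in $L$ can be solved to relative error $\delta$ in $\|\cdot\|_F$ with $O(m\log n\log\frac1\delta)$ arithmetic operations.
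\end{corollary}
\begin{proof}
By \cite{KLPSS16}, every positive definite diagonally dominant matrix is, after a permutation, within a constant factor of $R^\top R$ for some triangular $R$ with $O(n)$ nonzeros.
Apply this to $F^\circ$, and run conjugate gradients on the preconditioned normal equations.
\end{proof}

\section{The Elimination Game}

Fix a strongly connected Eulerian Laplacian $L$.
The game repeats the following move until one vertex is left.
\begin{enumerate}
\item The adversary, who has seen everything so far, names a remaining vertex $r$.
\item The player announces a row vector supported on the remaining vertices, and $r$ is removed.
\end{enumerate}
Number the vertices in the order of removal.
Without their last coordinates, the announced rows form an upper triangular matrix $R$.

\begin{theorem}\label{thm:game}
The player has a strategy such that, against any adversary, whp $R$ has $O(n\log^3n)$ nonzeros and $R^{-\top}L^\circ R^{-1}$ has condition number $O(\log n)$.
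\end{theorem}

\begin{corollary}
Let $M$ be a nonsingular $n\times n$ M-matrix, that is, $M_{ij}\le0$ for $i\ne j$ and $M^{-1}\ge0$ entrywise.
There are a lower triangular $A$ and an upper triangular $B$, each with $O(n\log^3n)$ nonzeros, such that $A^{-1}MB^{-1}$ has condition number $O(\log n)$.
\end{corollary}
\begin{proof}
Let $D_1=\operatorname{diag}(M^{-\top}\one)$ and $D_2=\operatorname{diag}(M^{-1}\one)$.
The matrix $D_1MD_2$ has positive row and column sums.
It therefore equals $L^\circ$ for a strongly connected Eulerian graph with one more vertex.
Play the game in the given order, and take $A=D_1^{-1}R^\top$ and $B=RD_2^{-1}$.
\end{proof}

\section{Bounding the Variance}

The player will sample the exact Cholesky factor of a twin $F$.
Fix any order.
For $\lambda\ge0$, consider row $r$ of the Schur complement of $F+\lambda I$ onto $\{r,\dots,n\}$.
From now on, $d_r^\lambda$ is its diagonal entry, $-w_{rs}^\lambda$ (for $s>r$) are its other entries, and $f_r^\lambda$ is its sum.
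We omit the superscript when $\lambda=0$.
For $\lambda>0$, put $q_r^\lambda=f_r^\lambda/d_r^\lambda$.

Let $H=\{1,\dots,r-1\}$, and let $A\ge0$ be the adjacency matrix of $F$.
Then
\[
w^\lambda_{rs}=A_{rs}+A_{rH}(F_{HH}+\lambda I)^{-1}A_{Hs},\qquad
f^\lambda_r=\lambda\bigl(1+A_{rH}(F_{HH}+\lambda I)^{-1}\one\bigr).
\]
The inverse here is entrywise nonnegative and nonincreasing in $\lambda$, and hence so is $w^\lambda_{rs}$.
Also $d^\lambda_r\ge d_r$, and the entries of the Schur complement sum to at most $\one^\top(F+\lambda I)\one=n\lambda$.
Consequently
\begin{equation}\label{eq:facts}
\lambda\le f_r^\lambda\le n\lambda,\qquad f_r^{2\lambda}\le2f_r^\lambda,\qquad
\sum_s(w_{rs}-w^\lambda_{rs})\le f^\lambda_r,\qquad d_r^\lambda\le d_r+f_r^\lambda .
\end{equation}

\begin{lemma}\label{lem:identity}
For every $\lambda>0$,
\[
F(x)=\sum_r\frac1{d_r^\lambda}\Bigl(\sum_sw^\lambda_{rs}(x_r-x_s)\Bigr)^2+\sum_{r<s}q_r^\lambda w^\lambda_{rs}(x_r-x_s)^2 .
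\]
\end{lemma}
\begin{proof}
Let $u_r(x)=f_r^\lambda x_r+\sum_sw^\lambda_{rs}(x_r-x_s)$, so that $y^\top(F+\lambda I)x=\sum_ru_r(y)u_r(x)/d_r^\lambda$.
Let $x^2$ be the entrywise square of $x$.
Since $\one^\top(F+\lambda I)x^2=\lambda\|x\|^2$, we have $F(x)=\sum_r\bigl(u_r(x)^2-u_r(\one)u_r(x^2)\bigr)/d_r^\lambda$.
Expanding each term gives the claim.
\end{proof}

\begin{lemma}\label{lem:variance}
There are numbers $\pi_{rs}$, positive where $w_{rs}$ is, with $\sum_s\pi_{rs}\le1$, such that
\[
\sum_{r<s}\frac{w_{rs}^2}{d_r\pi_{rs}}\,b_{rs}b_{rs}^\top\preceq KF,\qquad K=O(\log^2n).
\]
The numbers in row $r$ do not depend on the order of the later vertices.
\end{lemma}
\begin{proof}
Fix $r<n$.
Let $\Lambda_r$ be the set of powers of two in the interval $(d_r/(2n^2),\,2d_r)$.
Call $s$ \emph{heavy} if $w_{rs}>d_r/n^2$.
We split the row into $J=O(\log n)$ nonnegative strata.
For $\lambda\in\Lambda_r$, the stratum $z^\lambda$ is supported on the heavy $s$.
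There it equals $w^\lambda_{rs}-w^{2\lambda}_{rs}$, except that for the largest $\lambda$ it equals $w^\lambda_{rs}$.
One more stratum $z^*$ holds the rest of the row.

Write $|z|$ for the sum of the entries of $z$.
By \eqref{eq:facts},
\[
|z^\lambda|\le2\min(d_r,f_r^\lambda)\le4d_rq_r^\lambda,\qquad |z^*|\le2d_r/n .
\]
Set $\pi_{rs}=\frac1J\sum_zz_s/|z|$, summing over the nonzero strata.
Cauchy--Schwarz gives $w_{rs}^2/\pi_{rs}\le J\sum_z|z|z_s$.
Each star $\sum_sw_{rs}b_{rs}b_{rs}^\top$ is part of a Schur complement of $F$, so it is at most $F$.
The matrix to be bounded is therefore at most $J(2F+4\sum_\lambda V_\lambda)$, where
\[
V_\lambda=\sum_{r:\,\lambda\in\Lambda_r}\ \sum_{s\text{ heavy}}q_r^\lambda w^\lambda_{rs}\,b_{rs}b_{rs}^\top .
\]

We bound $V_\lambda$ in three ways.
First, $V_\lambda\preceq F$ by Lemma~\ref{lem:identity}.
Second, its total edge weight is at most $\sum_rf_r^\lambda\le n^2\lambda$, so $V_\lambda\preceq2n^2\lambda I$.
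Third, each of its edges has effective resistance at most $1/w_{rs}\le2n^2/\lambda$ in $F$.
By the maximum principle, this also bounds $\|F^{-1}b_{rs}\|_\infty$.
Thus $(x_r-x_s)^2\le4n^5\|Fx\|^2/\lambda^2$, and $V_\lambda\preceq4n^7F^2/\lambda$.

Let $g_\lambda(\mu)=\min(\mu,\,2n^2\lambda,\,4n^7\mu^2/\lambda)$.
Split $x$ into three parts along the eigenspaces of $F$, according to which term attains the minimum.
This shows $V_\lambda\preceq3g_\lambda(F)$.
Finally, $\sum_\lambda g_\lambda(\mu)=O(\mu\log n)$ for every $\mu$.
\end{proof}

\section{The Proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Let $F$ be given by Theorem~\ref{thm:twin}.
Row $r$ of its exact Cholesky factor is $\sum_sy_{rs}b_{rs}^\top$, where $y_{rs}=w_{rs}/\sqrt{d_r}$.
Put $a_{rs}=y_{rs}\|F^{-1/2}b_{rs}\|$ and $v_r=\sum_sa_{rs}^2/\pi_{rs}$.
Let $c$ be a large multiple of $\log n$.
The player keeps each term independently with probability
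\[
p_{rs}=\min\bigl(1,\ c(K+v_r)\pi_{rs}+c\,a_{rs}\bigr),
\]
and divides the kept terms by $p_{rs}$.

The error in the factor, multiplied on the right by $F^{-1/2}$, is a martingale with one step per coin.
Only terms with $p_{rs}<1$ contribute, so the steps have norm at most $a_{rs}/p_{rs}\le1/c$.
One of the two quadratic variations is diagonal, with entries at most $\sum_{s:\,p_{rs}<1}a_{rs}^2/p_{rs}\le1/c$.
The other has norm at most $1/c$ by Lemma~\ref{lem:variance}, which holds for whatever order is played.
By Freedman's inequality the error has norm at most $1/4$ whp.
Then $\frac12F^\circ\preceq R^\top R\preceq2F^\circ$, and Lemma~\ref{lem:reduce} applies.

Taking traces in Lemma~\ref{lem:variance} gives $\sum v_r\le Kn$, and hence $\sum a_{rs}\le n\sqrt K$.
So $\sum p_{rs}=O(cKn)$ in every play.
Freedman's inequality bounds the number of kept terms by $O(cKn)$ whp.
\end{proof}

\section{Application to Online Factorization}

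We now avoid the exact Schur complements.
Arithmetic on reals has unit cost, and $n$ is assumed to exceed a suitable constant.

\begin{theorem}\label{thm:online}
Let $L$ be a strongly connected Eulerian Laplacian with $m$ arcs and integer weights at most $n^{O(1)}$.
Let an order be fixed in advance and revealed one vertex at a time.
There is an algorithm that outputs row $r$ of an upper triangular $R$ as soon as vertex $r$ is revealed.
Whp its total time is $\Ot(m)$, the matrix $R$ has $\Ot(n)$ nonzeros, and $R^{-\top}L^\circ R^{-1}$ has condition number $O(\log n)$.
\end{theorem}

\subsection{Computing a twin}

We use the following consequence of the random walk sparsifiers of \cite{APP23}.
Let $W$ be the walk matrix of a regular digraph with $m$ arcs and polynomially bounded integer weights, and let $t\le n^{O(1)}$.
In $\Ot(m)$ time one can find, whp, an undirected Laplacian with $\Ot(n)$ edges that is within a factor $2$ of $\Sym(I-W^t)$.

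\begin{lemma}\label{lem:compute}
For $L$ as in Theorem~\ref{thm:online}, one can find whp in $\Ot(m)$ time an $O(\log n)$-twin with $\Ot(n)$ edges, whose nonzero eigenvalues lie between $n^{-O(1)}$ and $n^{O(1)}$.
\end{lemma}
\begin{proof}
Add loops and rescale, so that $L=I-W$ with $W$ doubly stochastic.
Choose $J=O(\log n)$ with $2^J\ge\|(\Sym L)^{-1}\|\ge\|L^{-1}\|$, and let $\nu=2^{-J}$.
By \eqref{eq:inv},
\[
L=L_1(I+L)L_1+\sum_{j=1}^J2^{j-1}L_{2^{1-j}}L_{2^{-j}}+L_\nu(L^{-1}+\nu^{-1}I)L_\nu .
\]
Let $G=\sum_{j=0}^JS_{2^{-j}}$.
By \eqref{eq:S}, $|y^\top Lx|=O(\|y\|_G\|x\|_G)$.
By Lemma~\ref{lem:block}, $\|G^{1/2}L^{-1}G^{1/2}\|\le2(J+1)$.
So $G$ is an $O(\log n)$-twin, and $\Omega(1)\Sym L\preceq G\preceq2I$.

It remains to show that $G$ is within a constant factor of $\sum_{j=0}^JT_j$, where $T_j=2^{-j}\Sym(I-W^{2^j})$, since each $T_j$ can be sparsified.
Fix $x$, and let $\rho(t)^2=x^\top(I-W^t)x$.
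Up to scaling, $\rho(t)$ is the $L^2$ norm of the change in $x$ over $t$ steps of the stationary walk, so $\rho$ is subadditive.
For $\lambda=2^{-j}$ we have $T_j(x)=\lambda\rho(2^j)^2$ and $S_\lambda(x)=\lambda\E\rho(\zeta)^2$, where $\Pr[\zeta=t]=\lambda(1+\lambda)^{-t-1}$.

Averaging $\rho(2^j)\le\rho(t)+\rho(2^j-t)$ over $0\le t\le2^j$ gives $T_j(x)=O(S_\lambda(x))$.
Conversely, binary expansion gives $\rho(\zeta)\le\lambda\zeta\rho(2^j)+\sum_{i<j}\rho(2^i)$.
Hence $\|x\|_{S_\lambda}=O\bigl(\sum_{i\le j}2^{(i-j)/2}\|x\|_{T_i}\bigr)$.
Squaring and summing over $j$ finishes the proof.
\end{proof}

From now on $F$ is this twin, with edges of negligible weight dropped, and $\ell=\log n$.
Let $\mathcal R_{ts}=b_{ts}^\top F^{-1}b_{ts}$.
After $\Ot(n)$ preprocessing, the structure of \cite{SS08} whp returns estimates $\widetilde{\mathcal R}_{ts}\in[\mathcal R_{ts},2\mathcal R_{ts}]$ in $O(\ell)$ time each.

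\subsection{Flows}

The algorithm keeps a sparse version of the identity in Lemma~\ref{lem:identity} while $\lambda$ slowly decreases.
A \emph{flow} has arcs $e=(r,s)$ with $r<s$, possibly parallel, carrying values $\varphi_e>0$.
Each vertex has a source $\sigma_r>0$ and a sink $\delta_r>0$, with
\[
\sigma_r+\sum_{e\text{ into }r}\varphi_e=\delta_r+\sum_{e\text{ out of }r}\varphi_e=:f_r .
\]
The \emph{walk} of the flow leaves $r$ along $e$ with probability $\varphi_e/f_r$, and stops at $r$ with probability $\delta_r/f_r$.
For a vector $x$, write $\nabla_e=x_r-x_s$ and
\[
g_r=\frac1{\delta_r}\sum_{e\text{ out of }r}\varphi_e\nabla_e,\qquad
Q(x)=\sum_r\delta_rg_r^2+\sum_e\varphi_e\nabla_e^2 .
\]
The first sum is a triangular factorization.
The second is negligible once the sources are small.

Let $\Omega$ be a disjoint union of intervals of lengths $\sigma_r$.
A \emph{random routing} sends each point of $\Omega$ along a path, as follows.
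At each $r$, partition a circle of length $f_r$ into intervals twice: once for the source and the incoming arcs, and once for the sink and the outgoing arcs.
Rotate the second partition by an independent uniform angle, and pass points from the first partition to the second.
The path of any fixed point is distributed as the walk.
Moreover, in every outcome, measure exactly $\varphi_e$ uses $e$ and measure exactly $\delta_r$ stops at $r$.

The algorithm is shown in Figure~\ref{fig:alg}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{6in}
$\textsc{Drain}(F)$, with $\eta=\ell^{-10}$ and a large constant $C_0$.
\begin{enumerate}
\item Orient the edges of $F$ by the order, and let $\varphi$ be their weights.
Set $\lambda$ and every $\sigma_r$ to $n^{C_0}$.
Conservation determines the sinks.
\item While $\lambda>n^{-C_0}$, perform a round:
\begin{enumerate}
\item Draw two independent random routings.
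For $\omega\in\Omega$, let $T(\omega)$ be the earlier of the two vertices at which its paths stop.
\item Let $X_e$ be the measure of the points that use $e=(r,s)$ and have $r\le T$, summed over both routings.
Let $X_r$ be the same quantity for stopping at $r$.
\item Let $Y_{ts}$ be the measure of the points for which exactly one path stops at $t=T$, and the first vertex after $t$ on the other path is $s$.
\item Let $\tau_{ts}$ be the largest power of two not exceeding $\min(\lambda,\delta_t,1/\widetilde{\mathcal R}_{ts})$.
For each pair $(s,\tau)$, lay intervals of lengths $Y_{ts}/\tau$ consecutively along $[0,\infty)$, for the $t$ with $\tau_{ts}=\tau$ in increasing order.
Put one independent uniform mark in each unit cell.
Let $\widetilde Y_{ts}$ be $\tau_{ts}$ times the number of marks in the interval of $t$.
\item Let $\Xi_e=-X_e$ for the old arcs.
Create a new arc $e=(t,s)$ with $\Xi_e=\widetilde Y_{ts}$ wherever this is positive.
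Let $\Xi_r=-X_r-\sum_s\widetilde Y_{rs}$.
Add $\eta\Xi_e$ to $\varphi_e$ and $\eta\Xi_r$ to $\delta_r$, and set
\[
\sigma_s\leftarrow(1-2\eta)\sigma_s+\eta\sum_t(Y_{ts}-\widetilde Y_{ts}),\qquad\lambda\leftarrow(1-2\eta)\lambda .
\]
\end{enumerate}
\item Output the linear forms $\sqrt{\delta_r}\,g_r$ as the rows.
\end{enumerate}
\end{minipage}}
\caption{Factorization by repeated resampling of a flow.}\label{fig:alg}
\end{figure}

There are $N=O(\ell/\eta)$ rounds.
In every outcome, $X_e\le2\varphi_e$ and $\sum_sY_{rs}\le X_r\le2\delta_r$.
Counting the paths, cut off after their steps from vertices up to $T$, that visit a vertex $v$ gives
\[
2\sigma_v+\sum_{e\text{ into }v}X_e=X_v+\sum_{e\text{ out of }v}X_e+\sum_tY_{tv}.
\]
Hence a round preserves conservation.

Let $h_r=\sum_{e\text{ out of }r}\Xi_e\nabla_e$, and mark values after the round with a prime.
Direct expansion gives
\begin{equation}\label{eq:step}
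Q'(x)-Q(x)=\eta D(x)+\eta^2\sum_r\frac{(h_r-g_r\Xi_r)^2}{\delta_r'},
\end{equation}
where
\[
D(x)=\sum_{e=(r,s)}\Xi_e(2g_r\nabla_e+\nabla_e^2)-\sum_r\Xi_rg_r^2 .
\]

\begin{lemma}\label{lem:fair}
For any flow, $\E D(x)=0$.
\end{lemma}
\begin{proof}
Since $\E[\widetilde Y\mid Y]=Y$, we may replace $\widetilde Y$ by $Y$.
Let a walk make its move from vertex $r$ at time $r$.
Give it the value $x_v$ while it waits at $v$, and the value $x_r+g_r$ once it has stopped at $r$.
By the definition of $g_r$, this value is a martingale.
Its variance in a move from $r$ is $(\delta_rg_r^2+\sum_e\varphi_e\nabla_e^2)/f_r$.
Charge $2g_r\nabla_e+\nabla_e^2$ for a move along $e$, and $-g_r^2$ for stopping.
The expected charge of a move then equals its variance.

Fix $\omega$, and let $Z$ and $\bar Z$ be the values of its two independent walks.
They start out equal.
Through $X$, the point $\omega$ contributes to $D$ minus the total charge of both walks up to time $T$.
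By optional stopping, this contribution has mean $-\E(Z_T-\bar Z_T)^2$.
If $\omega$ is counted in $Y_{ts}$, it also contributes
\[
2g_t(x_t-x_s)+(x_t-x_s)^2+g_t^2=(Z_T-\bar Z_T)^2 .
\]
Otherwise both walks stop at $T$, and $Z_T=\bar Z_T$.
So the two contributions cancel in expectation.
\end{proof}

\subsection{The errors do not accumulate}

For an arc $e$ out of $r$, let $\beta_e$ be its value at creation.
Let $\theta_e=\beta_e/\delta_r$, with $\delta_r$ taken just before the round that creates $e$, or at the start if $e$ is an initial arc.
Put $\Theta=2+2\eta N=O(\ell)$.
We will maintain
\begin{equation}\label{eq:invariants}
0.9F\preceq Q\preceq1.1F,\qquad \frac\lambda2\le\sigma_r\le2\lambda,\qquad
\frac{\varphi_e^2}{\delta_r}\le4\beta_e\theta_e,\qquad\sum_{e\text{ out of }r}\theta_e\le\Theta .
\end{equation}

\begin{lemma}\label{lem:round}
Suppose that \eqref{eq:invariants} has held so far.
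For any constant $C$, with probability $1-n^{-C}$ the next round is \emph{regular}: it creates $O(n\ell^3)$ arcs, and
\[
\sum_s\widetilde Y_{ts}=O(\ell)\,\delta_t\ \text{ for all }t,\qquad\sum_{t,s}\widetilde Y_{ts}b_{ts}b_{ts}^\top\preceq O(\ell^3)F .
\]
In a regular round $|D(x)|=O(\ell^3)F(x)$, and the sum in \eqref{eq:step} is $O(\ell^4)F(x)$.
\end{lemma}
\begin{proof}
An arc loses at most a $2\eta$ fraction of its value per round.
So the arcs created during any $\lfloor1/\eta\rfloor$ consecutive rounds still carry $\Omega(\beta_e)$ at the end of those rounds, when $\sum\varphi_e\nabla_e^2\le1.1F(x)$.
Hence $\sum_e\beta_e\nabla_e^2=O(\ell)F(x)$.

Give each arc the length $\alpha_e=\min\bigl(1,\theta_e\delta_r/(\Theta\varphi_e)\bigr)$.
By \eqref{eq:invariants},
\begin{equation}\label{eq:length}
\sum_{e\text{ out of }r}\varphi_e\alpha_e\le\delta_r,\qquad
\sum_e\frac{\varphi_e\nabla_e^2}{\alpha_e}\le Q(x)+4\Theta\sum_e\beta_e\nabla_e^2=O(\ell^2)F(x).
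\end{equation}
The walk from any vertex satisfies $\E\exp(\text{length}/4)\le2$.
This follows by downward induction on $r$, because $\delta_r+2\sum_e\varphi_e(1+\alpha_e/2)\le2f_r$.
So by Markov's inequality, with the required probability, both paths have length $O(\ell)$ outside a subset of $\Omega$ of arbitrarily small inverse polynomial measure.
That subset contributes at most $F$ to $\sum Y_{ts}b_{ts}b_{ts}^\top$.

For any other point counted in $Y_{ts}$, the two paths join $t$ to $s$.
Cauchy--Schwarz gives $(x_t-x_s)^2\le O(\ell)\sum\nabla_e^2/\alpha_e$, summed over both paths.
Integrating over $\Omega$ and using \eqref{eq:length}, we obtain $\sum Y_{ts}b_{ts}b_{ts}^\top\preceq O(\ell^3)F$.

Now condition on $Y$.
The marks are independent.
Each adds at most $\delta_t$ to row $t$ of $\widetilde Y$, and at most $F$ to its Laplacian.
The expected number of marks that land in intervals is at most $2\sum Y_{ts}(\lambda^{-1}+\delta_t^{-1}+2\mathcal R_{ts})=O(n\ell^3)$.
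The Chernoff bound gives regularity.

In a regular round, $|\Xi_r|=O(\ell)\delta_r$, so $\delta_r'\ge\delta_r/2$.
Also $\sum|\Xi_e|\nabla_e^2=O(\ell^3)F(x)$.
Cauchy--Schwarz, with \eqref{eq:length} for the old arcs and regularity for the new ones, gives $\sum h_r^2/\delta_r=O(\ell^4)F(x)$.
Since $\sum\delta_rg_r^2\le1.1F(x)$, both remaining bounds follow.
\end{proof}

\begin{lemma}\label{lem:invariants}
Whp all rounds are regular and \eqref{eq:invariants} holds throughout.
\end{lemma}
\begin{proof}
Initially each sink is at least $100$ times the weighted degree of its vertex.
So $F\preceq Q\preceq1.01F$, and $\sum\theta_e\le1$ at every vertex.

Stop the process at the first violation of \eqref{eq:invariants}, or just before the first irregular round.
We always have $\widetilde Y_{ts}\le Y_{ts}+2\tau_{ts}$.
Therefore $F^{-1/2}DF^{-1/2}$ and $\Xi_r/\delta_r$ are bounded by a fixed polynomial in $n$, even in an irregular round.
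For large $C$, discarding irregular rounds thus changes each conditional mean below by at most $1/n$, which is $o(1)$ in total.

By Freedman's inequality, a martingale with $N$ steps of norm $O(\eta\ell^3)$ stays within $O(\ell^4\sqrt\eta)=o(1)$ of its start whp.
We apply this to each invariant, with a union bound over vertices and arcs.
\begin{itemize}
\item The steps $\eta F^{-1/2}DF^{-1/2}$ have mean zero by Lemma~\ref{lem:fair}.
The second-order terms in \eqref{eq:step} add up to $O(N\eta^2\ell^4)F=o(1)F$.
\item On each half-line, the number of marks used differs from the total length by less than one.
So $|\sum_t(Y_{ts}-\widetilde Y_{ts})|\le2\lambda$, and $\sigma_s/\lambda$ has mean-zero steps of size $O(\eta)$.
\item At its creation, an arc has $\varphi_e^2/\delta_r\le2\beta_e\theta_e$.
In each later round, $\log(\varphi_e^2/\delta_r)$ grows by at most $\eta\bigl(|\Xi_r|/\delta_r-2X_e/\varphi_e\bigr)+O(\eta^2\ell^2)$.
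The event $r\le T$ is determined before time $r$, so $\E X_e/\varphi_e=\E X_r/\delta_r$.
Since $\E|\Xi_r|\le2\E X_r$, the first term has nonpositive mean.
The second terms add up to $o(1)$.
\item The sum of $\theta_e$ over the arcs out of $r$ has steps $\eta\sum_s\widetilde Y_{rs}/\delta_r=O(\eta\ell)$, with mean at most $2\eta$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
At the end, the flow is acyclic and its total source is at most $2n^{1-C_0}$.
So $\sum\varphi_e\nabla_e^2\le0.1F(x)$.
By Lemma~\ref{lem:invariants}, $0.8F^\circ\preceq R^\top R\preceq1.1F^\circ$, and there are $\Ot(n)$ arcs.
Lemmas~\ref{lem:reduce} and~\ref{lem:compute} give the condition number.

A round can be executed in one sweep over the vertices.
Keep $\Omega$ divided into intervals, each with one copy per routing.
Call an interval \emph{active} if neither copy has stopped at an earlier vertex.
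For each routing and each arc, store the copies on that arc in a balanced search tree that records total and active lengths.

At vertex $r$, concatenate the new source interval with the incoming lists, and cut the result according to the rotation.
Whenever an interval is cut, cut its other copy too.
The active lengths of the pieces are $X_e$ and $X_r$.
For each active copy that stops at $r$, walk from the other copy to the root of its tree to find its arc.
This yields the entries $Y_{rs}$.
Then mark both copies inactive.
There are $\Ot(n)$ cuts, and each copy stops once, so this takes $\Ot(n)$ time.
The rounding also proceeds in increasing order of $t$, drawing each mark when its cell is first reached.

The flow at $r$ after a round thus depends only on the flow at the vertices up to $r$ before it.
So we interleave the $N$ sweeps.
When $r$ is revealed, we process it in rounds $1,\dots,N$ and output its row.
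As the order is fixed in advance, this does not change the distribution of the output.
\end{proof}

\section{Two Lower Bounds}

The first bound shows why we ask for a small condition number rather than a spectral approximation of $L$.

\begin{theorem}\label{thm:dense}
For every even $n\ge4$ there are a strongly connected Eulerian graph with $O(n)$ arcs and an order with the following property.
Let $S=\Sym L$, let $A$ be lower triangular, and let $B$ be upper triangular.
If $|y^\top(L-AB)x|\le\frac15\|y\|_S\|x\|_S$ for all $x,y$, then $B$ has at least $n^2/8$ nonzeros.
\end{theorem}
\begin{proof}
Let $k=n/2$.
Take arcs $i\to i-1$ of weight $1$ for $2\le i\le k$, and arcs $1\to s\to k$ of weight $1/k$ for each $s>k$.
Fix $t\le k$.
Let $Z=\{s>k:B_{ts}=0\}$ and $\gamma=|Z|/k$.

Since $\Sym(AB)\succeq\frac45S$, the proper leading blocks of $AB$, and hence of $A$, are invertible.
Choose $z$ supported on $\{1,\dots,t-1\}$ such that $x=\one_Z+z$ has $(ABx)_i=0$ for $i<t$.
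Then $(Bx)_i=0$ for $i<t$, and $(Bx)_t=0$ by the choice of $Z$.
So $(ABx)_i=0$ for all $i\le t$.

Testing with $y=z$ gives $\|z\|_S^2-\gamma z_1\le\frac15\|z\|_S\|x\|_S$.
We have $z_1^2\le2\|z\|_S^2$ and $\|\one_Z\|_S^2=\gamma$.
It follows that $\|x\|_S\le\frac54(1+\sqrt2)\sqrt\gamma$.
Now test with the indicator $y$ of $\{1,\dots,t\}$, for which $\|y\|_S=1$ and $y^\top Lx=-\gamma$.
This gives $\sqrt\gamma\le(1+\sqrt2)/4$, so $\gamma<1/2$.
Each of the first $k$ rows of $B$ therefore has at least $k/2$ nonzeros.
\end{proof}

The same graph has an exact LU factorization with $O(n)$ nonzeros if the vertices above $k$ are eliminated first.

\begin{theorem}\label{thm:noconst}
For infinitely many $n$, some strongly connected Eulerian graph on $n$ vertices has $K$-twins only for $K=\Omega(\sqrt{\log\log n})$.
\end{theorem}
\begin{proof}
Let $k\ge3$.
On $\mathbb Z_k^k$, take the arcs $u\to u+e_i$ with weight $1/k$.
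The unit character $\chi_\xi$ with frequency $\xi\in\frac{2\pi}k\mathbb Z^k$ has eigenvalue $\psi(\xi)=\frac1k\sum_i(1-e^{\mathrm i\xi_i})$.
Scale a $K$-twin $F$ so that the singular values of $F^{-1/2}LF^{-1/2}$ lie in $[1/K,1]$.
Because $F$ is a Laplacian, there are weights $\nu_a\ge0$, for $a\in\mathbb Z_k^k$, with
\[
f(\xi):=\chi_\xi^*F\chi_\xi=\sum_a\nu_a(1-\cos\xi\cdot a).
\]
The upper bound on the singular values gives $f\ge|\psi|$ and $F\succeq\Sym L$.
When $\psi(\xi)$ is real and nonzero, the lower bound then gives $f(\xi)\le K^2\|L\chi_\xi\|_{F^{-1}}^2\le K^2\psi(\xi)$.

Let $\langle z\rangle$ be the distance from $z$ to $k\mathbb Z$.
Taking $\xi=\frac{2\pi}k(e_i-e_1)$ yields $\sum_a\nu_a\langle a_i-a_1\rangle^2=O(K^2/k)$.
Since $\langle\sum_ia_i\rangle\le\sum_i\langle a_i-a_1\rangle^2$, we get $\sum_a\nu_a\langle\sum_ia_i\rangle=O(K^2)$.

Parseval's identity for the indicator of an interval in $\mathbb Z_k$ gives
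\[
\langle z\rangle\ge\frac2k\sum_\theta\frac{1-\cos z\theta}{|1-e^{\mathrm i\theta}|^2},
\]
where $\theta$ runs over the nonzero frequencies.
As $f(\theta\one)\ge|1-e^{\mathrm i\theta}|$, we conclude that
\[
\sum_a\nu_a\Bigl\langle\sum_ia_i\Bigr\rangle\ge\frac2k\sum_\theta\frac1{|1-e^{\mathrm i\theta}|}=\Omega(\log k).
\]
Finally, $n=k^k$, so $\log k=\Theta(\log\log n)$.
\end{proof}

We do not know where the truth lies between Theorems~\ref{thm:twin} and~\ref{thm:noconst}.

\end{document}
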